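# Column Subset Selection from Finite-Precision Objective Values Requires Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto optimization for column subset selection (POCSS) chooses $k$ of $n$ columns using only values of the reconstruction error. Its guarantees bound the captured variance, while its experiments measure the error ratio. We show that, at any finite precision, no algorithm of this kind can guarantee a bounded error ratio without essentially exhaustive search. For all $k<n$, $\epsilon\in(0,1]$ and $\rho\ge1$, we give an explicit matrix with the following property. On some column permutation of it, an algorithm making $q$ evaluations of worst-case relative accuracy $\epsilon$ comes within a factor $\rho$ of the optimum with probability at most $(q+1)/\binom nk$. A bound exponential in $k$ persists for unit columns when $n\ge4k$. On matrices of full column rank, $n^2$ evaluations suffice for a finite, exponential ratio. Excluding subsets of size at least $2k$, as in the POCSS experiments, raises this cost to order $\binom{n-k+1}{k}$ or more when $n\ge 2k$. The lower bounds do not cover exact real evaluations.

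## Introduction

Unsupervised feature selection summarizes a data set by a few of its original features. A standard model is column subset selection (CSS): choose $k$ columns of a matrix $A$ so that projecting $A$ onto their span leaves a small squared error $f$.

Feng, Qian, and Tang (2019) proposed the algorithm POCSS for this problem. It keeps an archive of subsets, mutates them at random, and retains those that are not dominated in error and size. They proved two guarantees for the captured variance $\|A\|_F^2-f$. The first is a ratio of $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio (Das and Kempe 2011). The second is a ratio of $1-\delta$ using $16k/(\delta\sigma)$ columns, where $\sigma$ is the smallest squared singular value of the normalized optimal columns.

Their experiments report a different quantity, the *error ratio* $f/\|A-A_k\|_F^2$, where $A_k$ is the best rank-$k$ approximation. Neither theorem bounds it. Since an error ratio of $k+1$ is attainable in polynomial time, one may hope to obtain some bound for POCSS through a sharper analysis, a larger archive or better variation operators. We show that none of these can succeed if the objective is evaluated with finite precision.

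## Related Work

Algorithms that read the matrix have strong guarantees. Volume sampling has expected error ratio at most $k+1$ (Deshpande et al. 2006) and can be derandomized in polynomial time (Deshpande and Rademacher 2010). With $k+t$ columns, the ratio improves to $(k+t+1)/(t+1)$ (Guruswami and Sinop 2012).

Other algorithms base all their decisions on objective values. They include POCSS, the greedy algorithm (Farahat, Ghodsi, and Kamel 2011) and local search (Ordozgoiti, Canaval, and Mozo 2016). The closest negative results concern the greedy algorithm. Altschuler et al. (2016) showed that it has no multiplicative error guarantee when the target and the candidate columns differ. Cortinovis and Kressner (2020) gave a CSS instance with $k=2$ on which its error ratio is arbitrarily large. Our use of short columns to draw the search away from long ones follows their example. To defeat every search strategy, we must also make all wrong subsets of equal size look the same.

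Oracle lower bounds based on a planted set go back to Nemhauser and Wolsey (1978), and needle functions are standard in black-box complexity (Droste, Jansen, and Wegener 2006). Sviridenko, Vondrák, and Ward (2017) proved oracle lower bounds for supermodular minimization and gave a $\kappa^2$-approximation for CSS, where $\kappa$ is the condition number. Inexact oracles were studied by Horel and Singer (2016), whose lower bounds use inverse-polynomial errors, and for Pareto optimization by Qian et al. (2017). The hard functions in this literature are abstract set functions. A CSS objective is determined by a Gram matrix with only $O(n^2)$ parameters, so those bounds do not transfer.

## Our Contribution

We show that a CSS objective can approximate a needle function to any relative precision (Theorem 1). On our matrix, the error of a subset essentially depends only on its size, except for one $k$-subset that is better by an arbitrary factor. Both parameters in the POCSS guarantees are ideal there: $\sigma=1$ and $\gamma\ge1-\epsilon$.

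Consequently, the number of finite-precision evaluations needed for any bounded ratio is of order $\binom nk$ (Theorem 2). The matrix has polynomial bit length even when $1/\epsilon$ and $\rho$ are exponential in $n$. We also prove lower bounds for algorithms that may output extra columns (Theorem 3).

Finally, we examine two choices made in the POCSS experiments: normalizing the columns, and excluding subsets of size at least $2k$. Normalization leaves the problem exponentially hard (Theorem 4). The exclusion, introduced for efficiency, changes the cost of a finite ratio on matrices of full column rank from polynomial to exponential (Theorems 4 and 5).

The following sections define the model, present the construction and derive these bounds. The lemmas are proved in the Appendix.

## Black-Box Feature Selection

We use the following notation.

- $[n]$: the set $\{1,\dots,n\}$.
- $e_i$: the $i$-th standard basis vector.
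- $a_i$, $A_S$: the $i$-th column of $A$, and the submatrix indexed by $S\subseteq[n]$.
- $P_S$: the orthogonal projector onto the column span of $A_S$.
- $d(v,S)$: the distance $\|v-P_Sv\|$.
- $x\approx_\epsilon y$: $e^{-\epsilon}y\le x\le e^{\epsilon}y$, for $x,y\ge0$.

The relation $\approx_\epsilon$ is preserved by sums, and the subscripts add under composition. Throughout, $1\le k<n$ and $0<\epsilon\le1$.

**Definition 1** (CSS). *For $A\in\mathbb R^{m\times n}$, let*
$$f(S)=f_A(S)=\sum_{i=1}^n d(a_i,S)^2,\qquad \mathrm{OPT}=\min_{|S|\le k}f(S).$$
*A set $S$ is $\rho$-good if $f(S)\le\rho\cdot\mathrm{OPT}$.*

Let $\tau_k=\|A-A_k\|_F^2$. All our matrices have rank above $k$, so $\mathrm{OPT}\ge\tau_k>0$. A set that is not $\rho$-good therefore has error ratio above $\rho$.

**Definition 2** (Black-box algorithm). *An $\epsilon$-oracle for $A$ is a function $F$ with $F(S)\approx_\epsilon f(S)$ for all $S$. A black-box algorithm accesses $A$ only by evaluating such an oracle. It may be adaptive, randomized and computationally unbounded. Unless stated otherwise, it outputs at most $k$ columns. It has cap $B$ if it evaluates only sets of size at most $B$.*

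POCSS uses the matrix and its stored pseudoinverses only to compute $f$. Run for $T$ iterations on an $\epsilon$-oracle, it is a black-box algorithm with $T+1$ evaluations. The version used in its experiments has cap $2k-1$.

**Definition 3** (Hardness). *Fix $n,k,\epsilon$. A class of matrices is $N$-hard for a class of algorithms if the following holds for all $\rho\ge1$ and $q\ge0$. For each algorithm in the class making at most $q$ evaluations, there are a matrix in the class and an $\epsilon$-oracle on which its output is $\rho$-good with probability at most $(q+1)/N$.*

The ratio $\rho$ may thus be any function of $n$, $k$ and $\epsilon$.

## The Proposed Construction

Let $\eta$ and $\mu$ be the largest powers of two with
$$\eta\le\frac{\epsilon}{10kn},\qquad \mu\le\frac{\eta^2}{\rho},$$
and put $\theta_i=\eta^i$. The *needle matrix* $A\in\mathbb Q^{(k+1)\times n}$ has $k$ long columns $a_i=e_i$, indexed by $H=[k]$, and $n-k$ short columns
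$$a_{k+l}=\mu\left(\frac1{1+l\theta_1},\ \dots,\ \frac1{1+l\theta_k},\ \eta\right)^{T},\qquad l\in[n-k].$$
Each entry has $O(k\log(n/\epsilon)+\log\rho)$ bits.

The short columns contribute almost nothing to $f$, but selecting any of them tilts the span out of $\mathrm{span}(e_1,\dots,e_k)$. For a set of size $k$, the resulting error falls almost entirely on the last long column that is missing. Swapping that column in for a short one passes the same error to the next missing long column. The error disappears only when none is missing. The next two lemmas make this precise.

**Lemma 1.** *Any $k+1$ columns of the needle matrix are linearly independent.*

**Lemma 2.** *Let $J\subseteq[k]$ and $L\subseteq[n-k]$ satisfy $|J|=|L|\ge1$. There is $x\in\mathbb R^k$, supported on $J$, with $1\le\|x\|^2\le e^{\epsilon/2}$ and*
$$\sum_{i\in J}\frac{x_i}{1+l\theta_i}=1\quad\text{for all }l\in L.$$

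Define
$$\varphi(j)=\begin{cases}k-j,& j<k,\\ \eta^2,& j=k,\\ 0,& j>k.\end{cases}$$

**Theorem 1.** *The needle matrix satisfies*
$$f(S)\approx_\epsilon\varphi(|S|)\ \text{ for every }S\ne H,\qquad 0<f(H)\le\frac{\eta^2}{10\rho}.$$
*In particular, $H$ is the only $\rho$-good set of size at most $k$.*

*Proof.* Write $f=f_0+f_1$, where $f_0$ sums over the long columns and $f_1$ over the short ones. For every $S$,
$$0\le f_1(S)\le 2kn\mu^2\le\frac{\epsilon\eta^2}{10\rho}.\tag{1}$$
As $f_0(H)=0$, this gives the upper bound on $f(H)$. Lemma 1 shows that $f(H)>0$, and that $f(S)=0$ when $|S|>k$.

Suppose that $|S|=k$ and $S\ne H$. Apply Lemma 2 with $J=H\setminus S$ and $L=\{l\ge1:k+l\in S\}$. The vector $(\eta x,-1)$ is orthogonal to every column in $S$. By Lemma 1, these columns span a hyperplane, so
$$f_0(S)=\frac{\eta^2\|x\|^2}{1+\eta^2\|x\|^2}\in\left[\frac{\eta^2}{1+\eta^2},\ e^{\epsilon/2}\eta^2\right].\tag{2}$$
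Combining (1) and (2) gives $f(S)\approx_\epsilon\eta^2$.

Finally, for $|S|\le k$, Lemma 1 gives $\mathrm{tr}\,P_S=|S|$, and hence
$$f_0(S)=\sum_{i=1}^k\left(1-\|P_Se_i\|^2\right)=k-|S|+\|P_Se_{k+1}\|^2.$$
If $|S|<k$, extend $S$ to a set $S'$ of size $k$. Then
$$\|P_Se_{k+1}\|^2\le\|P_{S'}e_{k+1}\|^2=f_0(S')\le2\eta^2.$$
Thus $k-|S|\le f(S)\le k-|S|+3\eta^2$, which implies $f(S)\approx_\epsilon k-|S|$. □

The optimal columns are orthonormal, so $\sigma=1$. The proof also shows that $f(S)-\max\{k-|S|,0\}\in[0,3\eta^2]$ for all $S$. Starting from fewer than $k$ columns, adding one column therefore gains at least $1-3\eta^2$, while adding $s$ columns gains at most $s+3\eta^2$. Hence the submodularity ratio in the POCSS guarantee is at least $1-6\eta^2\ge1-\epsilon$.

## Theoretical Analysis

All our lower bounds use the standard planted-set argument, in the following form.

**Lemma 3.** *Let $A$ be a random matrix with finitely many possible values, and let $F_*$ be a fixed set function. Say that $S$ exposes $A$ if $f_A(S)\not\approx_\epsilon F_*(S)$, or if $S$ is a permitted output that is $\rho$-good. Suppose that each set that may be evaluated or output exposes $A$ with probability at most $1/N$. Then, for each algorithm making at most $q$ evaluations, there are a value of $A$ and an $\epsilon$-oracle on which its output is $\rho$-good with probability at most $(q+1)/N$.*

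**Theorem 2.** *Matrices with $k+1$ rows and $n$ columns are $\binom nk$-hard for all black-box algorithms.*

*Proof.* Permute the columns of the needle matrix uniformly at random, and let $F_*(S)=\varphi(|S|)$. By Theorem 1, only the image of $H$ exposes the matrix. This image is a uniformly random $k$-subset, so Lemma 3 applies. □

For $\rho\ge e^{2\epsilon}$, the bound is tight up to one evaluation. The best of $q\le\binom nk$ distinct random $k$-subsets, as judged by the oracle, is $e^{2\epsilon}$-good with probability at least $q/\binom nk$. For scale, take $n=120$ and $k=50$, as in one of the POCSS experiments. Then $\binom nk>10^{34}$, while POCSS runs for fewer than $2\cdot10^6$ iterations.

Theorem 2 does not need an adversarial oracle. Consider floating-point numbers with $p$-bit significands and unrestricted exponents, and suppose that $k\le2^p$ and $\epsilon\le2^{-p-2}$. Every value of $\varphi$ is representable, and $\varphi(|S|)$ is the representable number nearest to $f(S)$ for all $S\ne H$. The same bound therefore holds when the oracle returns the *correctly rounded* objective.

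### Extra Columns

The second POCSS guarantee allows more than $k$ columns. We give two lower bounds for this relaxation, with OPT still defined by $k$ columns. The first does not weaken as the precision grows. The second allows many more columns, but its exponent depends on $\epsilon$.

**Theorem 3.**

*(a) Let $0\le t<\min\{k,n-k\}$, $k_0=\lfloor k/(t+1)\rfloor$ and $n_0=k_0+\lfloor(n-k)/(t+1)\rfloor$. Matrices with $n$ columns are $\frac1{t+1}\binom{n_0}{k_0}$-hard for algorithms that output at most $k+t$ columns.*

*(b) Let $r\ge k$ and $n\ge22r/\epsilon$. Matrices with $n$ columns are $\left(\frac{\epsilon n}{22r}\right)^{\epsilon k/4}$-hard for algorithms that output at most $r$ columns.*

*Proof.* (a) Take the orthogonal direct sum of $t+1$ needle matrices with parameters $(n_0,k_0,\epsilon,(t+1)\rho)$, and permute each block uniformly at random. Append $k-(t+1)k_0$ orthonormal columns in fresh coordinates, then zero columns until there are $n$ in total. Selecting every needle and every appended unit column shows that $\mathrm{OPT}\le\eta^2/(10\rho)$.

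Let $S_b$ be the part of $S$ in block $b$. Define $F_*(S)$ as $\sum_b\varphi(|S_b|)$ plus the number of appended unit columns outside $S$. Except with probability $(t+1)/\binom{n_0}{k_0}$, no $S_b$ is the needle of its block, and then $f(S)\approx_\epsilon F_*(S)$. If also $|S|\le k+t$, then $S$ misses an appended unit column or has $|S_b|\le k_0$ for some $b$. In either case $f(S)\ge\eta^2/e>\rho\cdot\mathrm{OPT}$. Lemma 3 applies.

(b) Work in $\mathbb R^{k+r}$. Split the $l$-th column of the $(k+r)\times(n-k)$ Cauchy matrix $(1/(i+l))$ as $(y_l,z_l)\in\mathbb R^k\times\mathbb R^r$. Take long columns $e_1,\dots,e_k$ and short columns $\mu(\beta y_l,z_l)$, with $\beta,\mu>0$ chosen below. Every square minor of a Cauchy matrix is nonzero. Hence any $k+r$ of our columns are independent, as are any $r$ of the $z_l$. Put
$$F_*(S)=\max\{0,\min\{k,\ k+r-|S|\}\}.$$
For $|S|\ge k+r$, we have $f(S)=F_*(S)=0$.

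Suppose that $|S|<k+r$ and that $S$ has $a$ long and $b$ short columns. The error $f_0(S)$ on the long columns does not depend on $\mu$. Let $\beta\to0$. If $b\le r$, the limiting columns are independent, so $f_0(S)\to k-a$. If $b>r$, then
$$f_0(S)=k+r-|S|-\sum_{i>k}d(e_i,S)^2\ \to\ k+r-|S|,$$
because the span of any $r$ short columns tends to $\mathrm{span}(e_{k+1},\dots,e_{k+r})$. In both cases the limit is $\min\{k-a,\ k+r-|S|\}$. For $a<\epsilon k/4$, it lies between $(1-\epsilon/4)F_*(S)$ and $F_*(S)$.

Choose $\beta$ and then $\mu$ so small that $f(S)\approx_\epsilon F_*(S)$ for all such sets and $\mathrm{OPT}<1/(e\rho)$. These sets have $f(S)\ge1/e$, so none is $\rho$-good. Now permute the columns uniformly, and let $s=\lceil\epsilon k/4\rceil$. A fixed set of size below $k+r$ contains at least $s$ long columns with probability at most
$$\binom ks\left(\frac{2r}n\right)^s\le\left(\frac{2ekr}{sn}\right)^s\le\left(\frac{22r}{\epsilon n}\right)^{\epsilon k/4}.$$
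Lemma 3 completes the proof. □

For $n=k^2$, part (a) is superpolynomial whenever $t=o(k)$. For fixed $\epsilon$, part (b) is exponential in $k$ even with $r=\lfloor\epsilon n/44\rfloor\ge k$ columns.

### Normalization and the Size Cap

The needle matrix has columns of very different lengths, and they are dependent when $n>k+1$. The next two lemmas remove these features.

**Lemma 4.** *For every matrix $A$ and every $\epsilon>0$, there is a matrix $A'$ of full column rank, with the same number of columns, such that $f_{A'}(S)\approx_\epsilon f_A(S)$ whenever $f_A(S)>0$. If $A$ has unit columns, so does $A'$.*

**Lemma 5.** *Let $A$ have columns $a_1,\dots,a_{n_0}$, and let $o_1,\dots,o_{n_0}$ be orthonormal vectors in fresh coordinates. Let $C$ have the $2n_0$ unit columns*
$$c_i^\pm=\sqrt{1-\zeta^2\|a_i\|^2}\;o_i\pm\zeta a_i.$$
*For a selection $S$ of these columns, let $Z$ and $D$ index the pairs from which $S$ takes no column and both columns, respectively. For all sufficiently small $\zeta>0$,*
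$$f_C(S)\approx_\epsilon\begin{cases}2|Z|,&Z\ne\emptyset,\\ 4\zeta^2f_A(D),&Z=\emptyset.\end{cases}$$

**Theorem 4.**

*(a) For $k\le B<n$, matrices of full column rank are $\binom{n-B+k}{k}$-hard for algorithms with cap $B$.*

*(b) Let $k\ge4$, $n\ge4k$ and $N=4^{k/3}/(4k)$. Matrices with unit columns are $N$-hard for all black-box algorithms. Matrices with unit columns and full column rank are $N$-hard for algorithms with cap $2k-1$.*

*Proof.* (a) Take a needle matrix with $n-B+k$ columns and accuracy $\epsilon/2$. Append $B-k$ orthogonal columns in fresh coordinates, each of squared length $\lambda=\eta^2/(10\rho n)$. Let $S_0$ be the part of $S$ in the needle block. Define $F_*(S)$ as $\varphi(|S_0|)$ plus $\lambda$ times the number of appended columns outside $S$.

A set of size at most $B$ either has $|S_0|\le k$ or misses an appended column, so its error is positive. Apply Lemma 4 with accuracy $\epsilon/2$. The resulting matrix satisfies $f(S)\approx_\epsilon F_*(S)$ whenever $|S|\le B$ and $S_0\ne H$, and
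$$\mathrm{OPT}\le e^{1/2}\eta^2/(5\rho).$$
An output with $S_0\ne H$ has error at least $\eta^2/e$. Since $e^{3/2}<5$, it is not $\rho$-good. Permute the needle block uniformly and apply Lemma 3.

(b) Put $k_0=\lfloor(k-1)/3\rfloor$ and $n_0=k-1-k_0\ge2k_0$. Then
$$\binom{n_0}{k_0}\ge\frac{4^{k_0}}{2k_0+1}\ge N.$$
Take the needle matrix with parameters $(n_0,k_0,\epsilon/3,\rho)$, and apply Lemma 5 with accuracy $\epsilon/3$ and $\zeta\le1/2$. Append $w=n-2n_0\ge2k$ unit columns
$$\sqrt{1-\xi^2}\,u_0+\xi u_l,\qquad l\in[w],$$
where $u_0,\dots,u_w$ are orthonormal vectors in fresh coordinates. Choose $\xi\ge0$ with $2w\xi^2\le4\zeta^2\eta^2/(15\rho)$. By symmetry, the error of the appended block is a function $\psi(j)$ of the number $j$ of its selected columns. We have $\psi(0)=w$, and $\psi(j)\le2w\xi^2$ for $j\ge1$. Define
$$F_*(S)=\psi(j)+\begin{cases}2|Z|,&Z\ne\emptyset,\\4\zeta^2\varphi(|D|),&Z=\emptyset.\end{cases}$$

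For the first claim, take $\xi=0$. For the second, take $\xi>0$. The appended columns are then independent, so every set of size below $2k$ has positive error, and we apply Lemma 4 with accuracy $\epsilon/3$. In both cases, $f(S)\approx_\epsilon F_*(S)$ for every permitted set with $D\ne H$.

A set with $Z=\emptyset$, $D=H$ and $j=1$ has $n_0+k_0+1=k$ columns, so
$$\mathrm{OPT}\le e^{2/3}\cdot4\zeta^2\eta^2/(6\rho).$$
Every output has $j=0$, or $Z\ne\emptyset$, or $|D|\le k_0$. If $D\ne H$, its error is therefore at least $4\zeta^2\eta^2/e$. Since $e^{5/3}<6$, it is not $\rho$-good. Permute the pairs uniformly and apply Lemma 3. □

The cap cannot be dropped from the statements about full column rank. To show this, we use backward elimination (Couvreur and Bresler 2000), restarted from every set of a given size.

**Algorithm 1** Restarted Backward Elimination

**Input**: an $\epsilon$-oracle $F$ and integers $k<R\le n$
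**Output**: a set of $k$ columns

1. For each $S\subseteq[n]$ of size $R$, repeatedly delete an element $i\in S$ minimizing $F(S\setminus\{i\})$, until $|S|=k$.
2. Return the resulting set with the smallest value of $F$.

The analysis rests on the deletion formulas that were derived to accelerate POCSS.

**Lemma 6.** *(Feng, Qian, and Tang 2019, Lemmas 1 and 3) Let $A_S$ have independent columns, and let $w_l^T$ be the row of its Moore–Penrose inverse $A_S^+$ belonging to $l\in S$. For $i\in S$,*
$$f(S\setminus\{i\})=f(S)+\|A^Tw_i\|^2/\|w_i\|^2,$$
*and the corresponding vectors for $S\setminus\{i\}$ are $w_l'=w_l-\langle w_l,w_i\rangle w_i/\|w_i\|^2$.*

**Theorem 5.** *Let $\epsilon\le1/3$ and $k<R\le\mathrm{rank}(A)$. Algorithm 1 has cap $R-1$, makes at most $R^2\binom nR$ evaluations, and achieves error ratio at most $kn\,8^{R-k}$.*

*Proof.* The cap and the evaluation count are immediate. Since $e^{2\epsilon}\le2$, each minimization is correct up to a factor of 2. For an independent set $S$, define
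$$\Phi(S)=\max_{l\in S}f(S\setminus\{l\})\,\|w_l\|^2.$$
Recall that $\|w_l\|^{-1}=d(a_l,S\setminus\{l\})$. Consider the run that starts from an $R$-set $S$ of maximum volume. There, $d(a_j,S\setminus\{l\})\le d(a_l,S\setminus\{l\})$ for all $j\in[n]$ and $l\in S$. Hence initially $\Phi\le n$.

Suppose that this run moves from $S$ to $S'=S\setminus\{i\}$, and write $\Phi=\Phi(S)$. For every $l\in S$,
$$f(S')\|w_l\|^2\le2f(S\setminus\{l\})\|w_l\|^2\le2\Phi.\tag{3}$$
Lemma 6 gives $\|A^Tw_l\|^2\le\Phi$ and $\|A^Tw_i\|^2/\|w_i\|^2\le f(S')$. For $l\in S'$, it also gives $\|w_l'\|\le\|w_l\|$ and
$$\|A^Tw_l'\|\le\|A^Tw_l\|+\|w_l\|\sqrt{f(S')}\le(1+\sqrt2)\sqrt\Phi.$$
Applying Lemma 6 to $S'$ now yields
$$f(S'\setminus\{l\})\|w_l'\|^2=f(S')\|w_l'\|^2+\|A^Tw_l'\|^2\le\left(2+(1+\sqrt2)^2\right)\Phi\le8\Phi.$$
Thus $\Phi(S)\le n8^{R-k-1}$ when $|S|=k+1$. At that point, writing $s_{k+1}$ for the $(k+1)$-th largest singular value,
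$$\sum_{l\in S}\|w_l\|^2=\|A_S^+\|_F^2\ge s_{k+1}(A_S)^{-2}\ge s_{k+1}(A)^{-2}\ge1/\tau_k.$$
Summing (3) over $l$ shows that this run ends with error at most $2(k+1)n8^{R-k-1}\tau_k$. Step 2 loses another factor of 2, and $4(k+1)\le8k$. □

On matrices of full column rank, we may take $R=n$ and obtain a finite ratio from $n^2$ evaluations. With cap $2k-1<n$, Theorem 4(a) requires at least $\frac12\binom{n-k+1}{k}-1$ evaluations for success probability $1/2$.

The two theorems also nearly determine the cost of a small restriction. Let $k=\lfloor n/2\rfloor$, $\epsilon\le1/3$ and $B=n-c$ for a fixed $c\ge1$. On matrices of full column rank, a finite ratio with success probability $1/2$ needs $\Omega(n^c)$ evaluations, and $O(n^{c+1})$ suffice.

## Conclusion

At finite precision, the POCSS guarantees on captured variance cannot be extended to a bound on the error ratio in terms of $n$ and $k$, short of essentially exhaustive search. The same holds for every algorithm guided only by objective values, whereas reading the matrix gives ratio $k+1$ in polynomial time.

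Our matrices depend on the precision, and the proofs say nothing about exact real values or exact comparisons. Whether polynomially many of those suffice on all matrices remains open. It is also open whether the dependence on $\epsilon$ in Theorem 3(b) is necessary, and whether the ratio in Theorem 5 can be made polynomial.

## Appendix

**Proof of Lemma 1.** Let $J\subseteq[k]$ index the unselected long columns and $L$ the selected short ones, so that $|L|=|J|+1$. Expand the determinant along the selected long columns. Up to a nonzero factor, what remains is the determinant of the matrix with entries
$$\frac1{1+l\theta}=\frac{l^{-1}}{l^{-1}+\theta},\qquad\theta\in\{\theta_i:i\in J\}\cup\{0\},\quad l\in L.$$
This is a Cauchy matrix with distinct nodes and rescaled columns, so it is nonsingular. □

**Proof of Lemma 2.** The rational function
$$Q(t)=\prod_{l\in L}(t-l)\prod_{i\in J}\frac{\theta_i}{1+t\theta_i}$$
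tends to 1 at infinity and has simple poles at the points $-1/\theta_i$. Hence
$$Q(t)=1-\sum_{i\in J}\frac{x_i}{1+t\theta_i}$$
for some real numbers $x_i$. Since $Q$ vanishes on $L$, they satisfy the required equations. Multiplying by $1+t\theta_i$ and letting $t\to-1/\theta_i$ gives
$$x_i=\prod_{l\in L}(1+l\theta_i)\prod_{j\in J\setminus\{i\}}\frac{\theta_j}{\theta_j-\theta_i}.$$

The first product lies in $[1,(1+n\eta)^k]$. In the second, a factor with $j<i$ lies in $[1,1/(1-\eta)]$, and a factor with $j>i$ has absolute value at most $\eta/(1-\eta)$. Put
$$\Gamma=(1+n\eta)^k(1-\eta)^{-k}\le e^{2kn\eta}.$$
Then $1\le x_i\le\Gamma$ for $i=\max J$, and $|x_i|\le\eta\Gamma$ for every other $i\in J$. Therefore
$$1\le\|x\|^2\le\Gamma^2(1+k\eta^2)\le e^{5kn\eta}\le e^{\epsilon/2}.\qquad\square$$

**Proof of Lemma 3.** Let the oracle answer $F_*(S)$ when $f_A(S)\approx_\epsilon F_*(S)$, and $f_A(S)$ otherwise. Fix the random choices of the algorithm and run it on $F_*$, stopping it if it exceeds $q$ evaluations. Its evaluations and its output form a list of at most $q+1$ sets that does not depend on $A$. If none of them exposes $A$, the actual run is identical and its output is not $\rho$-good. By the union bound, the success probability over $A$ is at most $(q+1)/N$. Averaging over the random choices of the algorithm shows that some value of $A$ satisfies the same bound. □

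**Proof of Lemma 4.** Let $A'=(1+\nu^2)^{-1/2}\begin{bmatrix}A\\ \nu I\end{bmatrix}$ with $\nu>0$. This matrix has full column rank, and it has unit columns if $A$ does. Moreover,
$$(1+\nu^2)f_{A'}(S)=\sum_{i\notin S}\min_y\left(\|a_i-A_Sy\|^2+\nu^2(1+\|y\|^2)\right).$$
The right side is at least $f_A(S)$. Taking $y=A_S^+a_i$ shows that it is at most $f_A(S)+O(\nu^2)$. There are finitely many sets $S$, so a sufficiently small $\nu$ works for all those with $f_A(S)>0$. □

**Proof of Lemma 5.** If $S$ contains exactly one column of pair $i$, the other column differs from it by $\pm2\zeta a_i$. Its error is therefore $4\zeta^2d(a_i,S)^2$, where the distance is to the span of $C_S$. If $i\in Z$, then $o_i$ is orthogonal to this span, so each column of pair $i$ has error in $[1-\zeta^2\|a_i\|^2,1]$. Hence $f_C(S)\to2|Z|$ as $\zeta\to0$, which settles the case $Z\ne\emptyset$.

If $Z=\emptyset$, then
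$$f_C(S)=4\zeta^2\sum_{i\notin D}d(a_i,S)^2.$$
The span of $C_S$ is generated by the fixed space $W=\mathrm{span}\{o_i,a_i:i\in D\}$ and by vectors tending to $o_i$ for $i\notin D$. These limits are orthonormal and orthogonal to $W$, so the projectors converge and $f_C(S)/(4\zeta^2)\to f_A(D)$. This settles the case $f_A(D)>0$. If $f_A(D)=0$, every $a_i$ lies in $W$, and $f_C(S)=0$ exactly. As there are finitely many selections, all sufficiently small $\zeta$ work for all of them. □

## References

Altschuler, J.; Bhaskara, A.; Fu, G.; Mirrokni, V.; Rostamizadeh, A.; and Zadimoghaddam, M. 2016. Greedy column subset selection: New bounds and distributed algorithms. In *ICML*.

Cortinovis, A., and Kressner, D. 2020. Low-rank approximation in the Frobenius norm by column and row subset selection. *SIAM Journal on Matrix Analysis and Applications* 41(4). arXiv:1908.06059.

Couvreur, C., and Bresler, Y. 2000. On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM Journal on Matrix Analysis and Applications* 21(3).

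Das, A., and Kempe, D. 2011. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*.

Deshpande, A., and Rademacher, L. 2010. Efficient volume sampling for row/column subset selection. In *FOCS*.

Deshpande, A.; Rademacher, L.; Vempala, S.; and Wang, G. 2006. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2.

Droste, S.; Jansen, T.; and Wegener, I. 2006. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems* 39(4).

Farahat, A. K.; Ghodsi, A.; and Kamel, M. S. 2011. An efficient greedy method for unsupervised feature selection. In *ICDM*.

Feng, C.; Qian, C.; and Tang, K. 2019. Unsupervised feature selection by Pareto optimization. In *AAAI*.

Guruswami, V., and Sinop, A. K. 2012. Optimal column-based low-rank matrix reconstruction. In *SODA*.

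Horel, T., and Singer, Y. 2016. Maximization of approximately submodular functions. In *NIPS*.

Nemhauser, G. L., and Wolsey, L. A. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3).

Ordozgoiti, B.; Canaval, S. G.; and Mozo, A. 2016. A fast iterative algorithm for improved unsupervised feature selection. In *ICDM*.

Qian, C.; Shi, J.-C.; Yu, Y.; Tang, K.; and Zhou, Z.-H. 2017. Subset selection under noise. In *NIPS*.

Sviridenko, M.; Vondrák, J.; and Ward, J. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research* 42(4). arXiv:1311.4728.
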